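# Precise Minimax Regret for Logistic Regression: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-design minimax regret of online logistic regression with binary labels. Jacquet, Shamir and Szpankowski (2022) state that, for features in $[0,1]^d$ and $d=o(T^{1/3})$, the regret after $T$ rounds is
$$\frac d2\log\frac{T}{2\pi}+C_d+O(d^{3/2}/\sqrt T),$$
where $C_d$ is the logarithm of the Jeffreys integral. In this generality the statement is false, already for $d=1$. Its derivation needs a lower bound on the Hessian that is uniform in the weights.

We give a short real-variable proof of a corrected theorem, which bounds the error explicitly for all spanning features, all $d$ and $T$, and bounded or unbounded weights. On convex weight sets where the Hessian bound holds, it gives the expansion with the same error and the same range of $d$. For categorical features it gives the expansion with unrestricted weights. The proof reduces the $d$-dimensional Laplace integral to one-dimensional integrals and uses no Fourier or complex analysis.

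## 1. Introduction

An online learner predicts labels one at a time and is compared with the best predictor chosen in hindsight. In logistic regression, round $t$ carries a feature vector $x_t\in\mathbb R^d$ and a label $y_t\in\{-1,1\}$. A weight vector $w$ assigns to $y=(y_1,\dots,y_T)$ the probability
$$P_w(y)=\prod_{t=1}^T p(y_t\langle w,x_t\rangle),\qquad p(s)=\frac1{1+e^{-s}}.$$
When the features are known in advance, a learner is a distribution $Q$ on label sequences. By Shtarkov (1987), the *maximal minimax regret* against a weight set $\mathcal W$ is
$$r_T^*(\mathcal W)=\inf_Q\max_y\log\frac{\sup_{w\in\mathcal W}P_w(y)}{Q(y)}=\log\sum_y\sup_{w\in\mathcal W}P_w(y).$$

Put $v=p(1-p)$ and $B(w)=\frac1T\sum_t v(\langle w,x_t\rangle)\,x_t\otimes x_t$. Our subject is the expansion
$$r_T^*(\mathcal W)=\frac d2\log\frac T{2\pi}+\log\int_{\mathcal W}\sqrt{\det B(w)}\,dw+O\!\left(\frac{d^{3/2}}{\sqrt T}\right).\tag{1}$$
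Theorem 1 of Jacquet et al. (2022) asserts (1) for $\mathcal W=\mathbb R^d$, all $x_t\in[0,1]^d$, and $d=o(T^{1/3})$. We refer throughout to the HAL version of that paper.

**Our Contributions and Methods.** We do not prove that assertion as printed, because it has a counterexample (Proposition 1). Theorem 7 of the same paper gives the saddle point error at $w$ as $O(d^{3/2}/\sqrt{T\lambda(w)^3})$, where the argument requires $\lambda(w)$ to be the least eigenvalue of $B(w)$. The passage to (1) treats $\lambda(w)$ as a constant. However, $\lambda(w)\to0$ along almost every ray.

Our Theorem 2 keeps the dependence on $w$ and needs no curvature assumption. Theorem 3 deduces (1) when the curvature is bounded below on a convex set $\mathcal W$. Corollary 4 deduces (1) on all of $\mathbb R^d$ for categorical features.

**Table 1: Comparison of results**

| Setting | Previous results | This paper |
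|---|---|---|
| General features, $\mathcal W=\mathbb R^d$ | (1) asserted by Jacquet et al. (2022) | (1) can fail by $d/6$; explicit two-sided bound |
| Bounded weights, uniform curvature | Error $o(1)$ for fixed $d$ (Rissanen, 1996) | (1) for $d=o(T^{1/3})$ |
| Categorical features, $\mathcal W=\mathbb R^d$, fixed $d$ | Error $O(1/\sqrt T)$ (Jacquet et al., 2021) | Same error, from Theorem 2 |

The original derivation uses a Fourier transform, Parseval's identity for a sum of point masses, a contour shift in $\mathbb C^d$, and a multivariate Laplace error theorem. We instead compare each maximized likelihood with the Jeffreys mixture. A determinant inequality places the mixture's integrand between two products of one-variable functions. We integrate the lower product using $e^x\ge1+x$, and the upper product by a change of variables. All the lemmas are proved here.

**Related Work.** Applying Laplace's method to a Bayes mixture is classical; see Clarke and Barron (1990) and Takeuchi and Barron (2024). Grünwald and Harremoës (2009) discuss the difficulty with noncompact parameter sets. Spokoiny (2022) and Katsevich (2024) study general Laplace integrals in high dimension.

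For logistic regression with large weights and random features, Drmota et al. (2025, 2026) analyze a regularized Shtarkov sum by Fourier methods. Chardon et al. (2026) use hyperplane arrangements to bound the Shtarkov sum by $(eT/d)^d$ for every design. Dowty (2014) proves by the Cauchy–Binet formula that the Jeffreys integral is finite. We use his volume estimate in Corollary 4. Our counterexample builds on his observation that geometrically decreasing features make this integral large.

Two further tools are borrowed. Lemma 5 contains the Ball–Barthe determinant inequality and Ball's (1989) form of the inequality of Brascamp and Lieb (1976), with the short proof of Barthe (1998). The use of $|v'|\le v$ to localize the likelihood maximizer follows Bach (2010).

## 2. Problem Formulation and Notation

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that the features span $\mathbb R^d$, since otherwise the integral in (1) vanishes. Zero features affect neither $S$ nor $J$ below, so we omit them from sums over $t$.

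Let $\psi(s)=\log(1+e^s)$, so that $\psi'=p$ and $\psi''=v$. Since $v'=(1-2p)v$ and $v''=(1-6v)v$,
$$|v'|\le v,\qquad |v''|\le v,\qquad e^{-|z|}\le \frac{v(s+z)}{v(s)}\le e^{|z|}.\tag{2}$$
Also, $v(s)$ decreases with $|s|$, and $\int_{\mathbb R}v=1$, $\int_{\mathbb R}\sqrt v=\pi$.

With $A(y)=\frac12\sum_t(1+y_t)x_t$ and $L(w)=\sum_t\psi(\langle w,x_t\rangle)$, we have
$$P_w(y)=\exp\big(\langle w,A(y)\rangle-L(w)\big).$$
Under $P_w$, the vector $A$ has mean $\nabla L(w)$ and covariance $H(w)=\nabla^2L(w)=TB(w)$. We write
$$|u|_w^2=\langle u,H(w)u\rangle,\qquad j(w)=\sqrt{\det(H(w)/2\pi)}.$$

For a function $f\ge0$, define the *Shtarkov sum* and the *Jeffreys integral*
$$S(f)=\sum_y\sup_w f(w)P_w(y),\qquad J(f)=\int f(w)j(w)\,dw.$$
A set stands for its indicator function. Expansion (1) then says that
$$\log S(\mathcal W)-\log J(\mathcal W)=O(d^{3/2}/\sqrt T).$$

## 3. Main Results

### 3.1. Minimax Regret for General Features

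We first show that (1) needs a hypothesis.

**Proposition 1** *Let $d=1$, $x_{2k-1}=1$ and $x_{2k}=100^{-k}$. For all large even $T$,*
$$\log S(\mathbb R)-\log J(\mathbb R)\le-1/6.$$
*Placing a copy of this design on each coordinate axis of $\mathbb R^d$ makes the difference at most $-d/6$.*

The one-dimensional example is a single infinite sequence, so letting the implied constant in (1) depend on the sequence does not help. It also satisfies $B(w)\ge v(w)/2$, so its Hessian has order $T$ at every fixed $w$.

The correct error depends on how much room there is around $w$ for a Gaussian approximation. Let $\mathcal W$ be open. For $w\in\mathcal W$, let $R(w)$ be the largest $R$ such that
$$|u|_w<R\quad\Longrightarrow\quad w+u\in\mathcal W\ \text{ and }\ \max_t|\langle u,x_t\rangle|\le1.$$
Define the *local error*
$$\delta(w)=\min\{1,\ d/R(w)^2\}\quad(w\in\mathcal W),$$
and set $\delta=0$ outside $\mathcal W$. Our first main result follows.

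**Theorem 2** *For all $d$ and $T$, all spanning features, and every nonempty open set $\mathcal W\subseteq\mathbb R^d$,*
$$-C\,J(\delta)\ \le\ S(\mathcal W)-J(\mathcal W)\ \le\ C\,S(\delta).$$

In particular, (1) holds for $d=o(T^{1/3})$ whenever $S(\delta)/S(\mathcal W)$ and $J(\delta)/J(\mathcal W)$ are $O(d^{3/2}/\sqrt T)$.

For $\mathcal W=\mathbb R^d$ we have $R(w)^{-2}=\max_t\langle x_t,H(w)^{-1}x_t\rangle$. If also $x_t\in[0,1]^d$, then
$$\delta(w)\le\min\Big\{1,\frac{d^2}{T\lambda(w)}\Big\}\le\frac d{\sqrt{T\lambda(w)}}.$$
Since $\lambda(w)\le1/4$, this is smaller at every $w$ than the local error in Theorem 7 of Jacquet et al. (2022).

### 3.2. Weights with Uniform Curvature

Let $\mathcal W$ be open and convex with $0\in\mathcal W$, and let $\gamma(u)=\inf\{\beta>0:u\in\beta\mathcal W\}$ be its gauge. We assume that, for some $\lambda>0$,
$$\langle u,B(w)u\rangle\ge\lambda\max\{|u|^2,\gamma(u)^2\}\qquad(w\in\mathcal W,\ u\in\mathbb R^d).\tag{3}$$
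If $\mathcal W$ contains the open unit ball, this says exactly that $\lambda(w)\ge\lambda$ on $\mathcal W$.

**Theorem 3** *Let $x_t\in[-1,1]^d$ and assume (3). If $d^{3/2}/\sqrt{\lambda T}\le c$, then*
$$\left|r_T^*(\mathcal W)-\frac d2\log\frac T{2\pi}-\log\int_{\mathcal W}\sqrt{\det B(w)}\,dw\right|\le C\frac{d^{3/2}}{\sqrt{\lambda T}}.$$
*For fixed $\lambda$, expansion (1) therefore holds throughout the range $d=o(T^{1/3})$.*

Condition (3) can hold with an absolute $\lambda$ for features in $[0,1]^d$. Suppose that, for uniformly random $t$, the coordinates of $x_t$ are four-wise independent fair bits. Such designs exist with $O(d^2)$ rows (Alon et al., 1986) and may be repeated. Take the ellipsoid with $\gamma(u)^2=\mathbf E\langle u,x_t\rangle^2$. Then $\gamma(u)^2\ge|u|^2/4$ and $\mathbf E\langle u,x_t\rangle^4\le3\gamma(u)^4$. For $\gamma(w)<1$, the event $|\langle w,x_t\rangle|>2$ has probability at most $3/16$. By Cauchy–Schwarz it carries at most $3/4$ of $\mathbf E\langle u,x_t\rangle^2$. Hence (3) holds with $\lambda=v(2)/16$.

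### 3.3. Categorical Features

For finitely many feature values, the weights need no restriction.

**Corollary 4** *Fix $\alpha>0$ and vectors $b_1,\dots,b_N$ spanning $\mathbb R^d$. Suppose that the features take these values, each at least $\alpha T$ times. Then (1) holds for $\mathcal W=\mathbb R^d$ with error $O(1/\sqrt T)$. The implied constant depends only on $\alpha$ and the $b_i$.*

Both $S$ and $J$ multiply over designs supported on disjoint blocks of coordinates. So $\Theta(d)$ blocks of a fixed categorical type, each observed $\Theta(T/d)$ times, satisfy (1) with $\mathcal W=\mathbb R^d$ and growing $d$.

The order of this error is attained when each coordinate vector occurs $n=T/d$ times. Each block then has $J=\sqrt{\pi n/2}$ and $S=\sqrt{\pi n/2}+2/3+o(1)$ (Szpankowski, 1998).

## 4. Analysis

### 4.1. Proof of Theorem 2

Fix $w\in\mathcal W$. An invertible linear change of the weights, with the dual change of the features, preserves the likelihoods, the radius $R$, and the measure $j(w)\,dw$. When working at $w$ we may therefore assume $H(w)=I$. Put
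$$s_t=\langle w,x_t\rangle,\qquad a_t=|x_t|^2,\qquad e_t=x_t/|x_t|,\qquad \ell_t=v(s_t)a_t.$$
Then
$$\sum_t\ell_t\,e_t\otimes e_t=I,\qquad\sum_t\ell_t=d,\qquad a_t\le R(w)^{-2}.\tag{4}$$
The next lemma, proved in the Appendix, reduces the problem to one dimension.

**Lemma 5** *Let $e_t$ be unit vectors and $\ell_t>0$, with $\sum_t\ell_te_t\otimes e_t=I$.*

*(i) For all $r_t>0$,*
$$\sum_t\ell_t\log r_t\le\log\det\Big(\sum_t\ell_tr_t\,e_t\otimes e_t\Big)\le\sum_t\ell_t(r_t-1).$$

*(ii) For positive, continuous, integrable functions $F_t$ on $\mathbb R$,*
$$\int_{\mathbb R^d}\prod_tF_t(\langle u,e_t\rangle)^{\ell_t}\,du\le\prod_t\Big(\int_{\mathbb R}F_t\Big)^{\ell_t}.$$

Define
$$g_t(z)=\frac{\psi(s_t+z)-\psi(s_t)-p(s_t)z}{v(s_t)}.$$
With $z_t=\langle u,x_t\rangle$ and $\xi=A(y)-\nabla L(w)$, we have the identities
$$\frac{P_{w+u}(y)}{P_w(y)}=\exp\Big(\langle u,\xi\rangle-\sum_t\ell_t\frac{g_t(z_t)}{a_t}\Big),\qquad H(w+u)=\sum_t\ell_t\,g_t''(z_t)\,e_t\otimes e_t.\tag{5}$$
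Let $\kappa_t=1-2p(s_t)$. For $|z|\le1$, Taylor's formula and (2) give, with absolute constants,
$$\begin{aligned}g_t(z)&=z^2/2+\kappa_tz^3/6+O(z^4),& g_t(z)&\ge z^2/6,\\ g_t''(z)-1&=\kappa_tz+O(z^2),&\log g_t''(z)&=\kappa_tz+O(z^2).\end{aligned}\tag{6}$$

Write $M(y)=\int_{\mathbb R^d}P_{w'}(y)j(w')\,dw'$ for the unnormalized Jeffreys mixture.

**Lemma 6** *Let $w\in\mathcal W$ and $R=R(w)$.*

*(i) For every $y$ and $0<\rho\le R$,*
$$\int_{|u|_w<\rho}P_{w+u}(y)\,j(w+u)\,du\ge\Big(1-\frac d{\rho^2}-\frac{Cd}{R^2}\Big)P_w(y).$$

*(ii) If $\nabla L(w)=A(y)$ and $R\ge3$, then $M(y)\le e^{Cd/R^2}P_w(y)$.*

**Proof** Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, and $\varphi=\varphi_1$.

(i) On the domain of integration, every $|z_t|\le1$. Also $\sum_t\ell_tz_t^2/a_t=|u|^2$. By (5), (6) and the lower bound in Lemma 5(i), the integrand is at least
$$P_w(y)\,\varphi_d(u)\exp\Big(q(u)-C\sum_t\ell_t\big(z_t^2+z_t^4/a_t\big)\Big),$$
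where $q$ is an odd polynomial. Apply $e^x\ge1+x$ and integrate over the ball. Its Gaussian measure is at least $1-d/\rho^2$ by Markov's inequality, and $q$ contributes zero. The Gaussian mean of $z_t^2+z_t^4/a_t$ is $4a_t$, and $\sum_t\ell_ta_t\le d/R^2$ by (4). This proves (i).

(ii) Now $\xi=0$. Define
$$F_t(\zeta)=\frac1{\sqrt{2\pi}}\exp\Big(\frac{g_t''(z)-1}2-\frac{g_t(z)}{a_t}\Big),\qquad z=\sqrt{a_t}\,\zeta.$$
By (5) and the upper bound in Lemma 5(i),
$$M(y)\le P_w(y)\int\prod_tF_t(\langle u,e_t\rangle)^{\ell_t}\,du.$$
By Lemma 5(ii) and (4), it suffices to show $\int F_t\le1+Ca_t$. We drop the index $t$ and note that $a\le1/9$.

For $|z|\le1$, (6) gives $F=\varphi e^\omega$ with
$$\omega=\kappa\sqrt a\,(\zeta/2-\zeta^3/6)+O\big(a(\zeta^2+\zeta^4)\big).$$
It also gives $\max\{F,\varphi\}\le Ce^{-\zeta^2/6}$. Since $e^\omega\le1+\omega+\omega^2\max\{1,e^\omega\}$,
$$F\le\varphi\cdot(1+\omega)+C\omega^2e^{-\zeta^2/6}.$$
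The odd term of $\omega$ cancels against $\varphi$, so this range contributes at most $1+Ca$.

For $|z|>1$, convexity and (6) give $g(z)\ge|z|/6$. Integrating $|g'''|\le g''$ from $0$ gives $|g''-1|\le|g'|$, and integrating again gives $|g'-z|\le g$. Thus $g''-1\le|z|+g\le7g$. The exponent in $F$ is therefore at most $(7/2-1/a)g\le-|z|/(12a)$. This range contributes $O(\sqrt a\,e^{-1/(12a)})=O(a)$. ∎

**The upper bound.** Lemma 6(i) with $\rho=R(w)$ gives, for all $w\in\mathcal W$ and all $y$,
$$P_w(y)\le\int_{\mathcal W}P_{w'}(y)j(w')\,dw'+C\delta(w)P_w(y).$$
(When $\delta(w)=1$ this is trivial.) Taking the supremum over $w$ and summing over $y$ yields $S(\mathcal W)\le J(\mathcal W)+CS(\delta)$.

**The lower bound.** Let $\hat P(y)=\sup_{w\in\mathcal W}P_w(y)$. Since $\int_{\mathcal W}P_w(y)j(w)\,dw\le M(y)$,
$$S(\mathcal W)\ge\int_{\mathcal W}\mathbf E_w\big[\hat P(y)/M(y)\big]\,j(w)\,dw.$$
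It remains to show that the expectation is at least $1-C\delta(w)$. We may assume $\delta(w)<1/81$, so that $R=R(w)>9$.

Normalize $H(w)=I$. Then $\mathbf E_w|\xi|^2=d$, so $|\xi|<R/12$ with probability at least $1-144\delta(w)$. For such $y$, (5) and (6) give on the sphere $|u|=R/2$
$$\log\frac{P_{w+u}(y)}{P_w(y)}\le|u||\xi|-\frac{|u|^2}6<0.$$
The likelihood therefore has a local maximum $w^*$ with $|w^*-w|<R/2$, and $\nabla L(w^*)=A(y)$.

By (2), $H(w^*)\succeq e^{-1/2}I$. Hence $|u|_{w^*}<R/3$ implies $|u|<R/2$, which shows that $R(w^*)\ge R/3>3$. Lemma 6(ii) at $w^*$ now gives $\hat P(y)/M(y)\ge e^{-C\delta(w)}$. The expectation is thus at least $1-C\delta(w)$. ∎

### 4.2. Proof of Theorem 3

Put $\sigma=\sqrt{d/(\lambda T)}$, so that the claimed error is $Cd\sigma$, and $d\sigma\le c$. By (3) and $|x_t|\le\sqrt d$, for $w\in\mathcal W$,
$$|\langle u,x_t\rangle|\le\sigma|u|_w,\qquad\gamma(\pm u)\le\sigma|u|_w/\sqrt d.\tag{7}$$
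Hence $R(w)\ge\sigma^{-1}\min\{1,\sqrt d\,(1-\gamma(w))\}$. In terms of the shells $U_s=\{1-s<\gamma<1\}$, this gives on $\mathcal W$
$$\delta\le d\sigma^2+\min\Big\{1,\frac{\sigma^2}{(1-\gamma)^2}\Big\}=d\sigma^2+\int_0^1\mathbf 1_{U_{\sigma/\sqrt\tau}}\,d\tau.\tag{8}$$

Let $s\ge\sigma$, and enlarge the shell to $U_s^+=\{1-s-2\sigma<\gamma<1+2\sigma\}$. Since $v$ decreases away from $0$, the function $\beta\mapsto j(\beta w)$ is nonincreasing for $\beta>0$. So is $\beta\mapsto\beta^{-d}J(\beta\mathcal W)$, and therefore
$$J(U_s)\le J(U_s^+)\le\big[(1+2\sigma)^d-(1-s-2\sigma)_+^d\big]J(\mathcal W)\le Cds\,J(\mathcal W).$$

Next apply Lemma 6(i) at $w\in U_s$, with weight set $\mathbb R^d$ and $\rho=2\sqrt d$. By (7), the radius for this weight set is at least $1/\sigma\ge\rho$, and the ellipsoid of integration lies in $U_s^+$. For small $c$ we get
$$P_w(y)\le2\int_{U_s^+}P_{w'}(y)j(w')\,dw',$$
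and so $S(U_s)\le2J(U_s^+)\le Cds\,J(\mathcal W)$.

Insert these bounds into (8). Since $\int_0^1\tau^{-1/2}d\tau=2$ and $\sigma\le1$,
$$J(\delta)\le Cd\sigma J(\mathcal W),\qquad S(\delta)\le d\sigma S(\mathcal W)+Cd\sigma J(\mathcal W).$$
Theorem 2 gives $S(\mathcal W)/J(\mathcal W)=1+O(d\sigma)$, and we take logarithms. ∎

### 4.3. Proof of Corollary 4

Implied constants here may depend on $\alpha$ and the $b_i$. Let $n_i$ be the multiplicity of $b_i$, and let $m=\lceil\sqrt T\rceil\ge2$. Put $\theta(s)=2\arcsin\sqrt{p(s)}$, so that $\theta'=\sqrt v=\frac12\sin\theta$, and write $\theta_i=\theta(\langle w,b_i\rangle)$. The hyperplanes $\theta_i=k\pi/m$, for $1\le k<m$, cut $\mathbb R^d$ into closed polyhedral cells. On each cell $K$, every $\theta_i$ stays in an interval of length $\pi/m$.

We first show that $S(K)+J(K)=O(1)$. Let $Q_\theta$ be the law of $n$ Bernoulli trials with success probability $\sin^2(\theta/2)$. Its Fisher information is $n$, so $\sum_y|\partial_\theta Q_\theta(y)|\le\sqrt n$. On an interval containing $\theta_0$ we have $\sup_\theta Q_\theta\le Q_{\theta_0}+\int|\partial_\theta Q_\theta|\,d\theta$. Maximizing separately over each $\theta_i$ gives
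$$S(K)\le\prod_i(1+\pi\sqrt{n_i}/m)=O(1).$$
By Cauchy–Binet,
$$\sqrt{\det H(w)}\le\sum_I|\det(b_i)_{i\in I}|\prod_{i\in I}\sqrt{n_iv(\langle w,b_i\rangle)},$$
where $I$ ranges over the bases among the $b_i$. Integrating term $I$ in the variables $(\theta_i)_{i\in I}$ gives $J(K)\le\sum_I\prod_{i\in I}(\pi\sqrt{n_i}/m)=O(1)$.

Since the $b_i$ span, no cell contains a line, so every cell has a vertex. A vertex is specified by a basis $I$ and equations $\theta_i=k_i\pi/m$ for $i\in I$. Call $\nu=\min_{i\in I}\min\{k_i,m-k_i\}$ its depth. There are $O(m^{d-1})$ vertices of each depth, and each lies in at most $2^N$ cells.

On a cell with a vertex of depth $\nu\ge2$, every $i\in I$ has $\sin\theta_i\ge\nu/m$. Thus
$$H(w)\succeq\frac{\alpha\nu^2}{16}\sum_{i\in I}b_i\otimes b_i,$$
and $\delta=O(\nu^{-2})$ on that cell. The last bound is trivial for $\nu=1$. Summing over cells,
$$S(\delta)+J(\delta)=O\Big(m^{d-1}\sum_{\nu\ge1}\nu^{-2}\Big)=O(T^{(d-1)/2}).$$
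Integration over the unit ball shows that $J(\mathbb R^d)=\Omega(T^{d/2})$. Theorem 2 completes the proof. ∎

### 4.4. Proof of Proposition 1

Let $T=2n$. Each function $w\mapsto P_w(y)$ is log-concave, so its total variation is $2\sup_wP_w(y)-P_{-\infty}(y)-P_{+\infty}(y)$. Summing over $y$ gives
$$2S(\mathbb R)-2=\int_{\mathbb R}\mathbf E_w|A-\mathbf E_wA|\,dw.$$
We bound the odd rounds together by their standard deviation, and the even rounds one at a time:
$$\mathbf E_w|A-\mathbf E_wA|\le\sqrt{nv(w)}+\sum_{k=1}^n2x_{2k}\,v(x_{2k}w).$$
Hence $S(\mathbb R)\le n+\frac\pi2\sqrt n+1$.

The $n$ sets $\{w:1/10\le x_{2k}|w|<10\}$ are disjoint. On the $k$th set we use $H(w)\ge x_{2k}^2v(x_{2k}w)$. Since $\sqrt{v(s)}\le\min\{1/2,e^{-|s|/2}\}$,
$$J(\mathbb R)\ge\frac n{\sqrt{2\pi}}\int_{1/10\le|s|<10}\sqrt{v(s)}\,ds\ge\frac{\pi-0.1-4e^{-5}}{\sqrt{2\pi}}\,n>1.19\,n.$$
As $\log1.19>1/6$, the first claim follows. The second holds because $S$ and $J$ multiply over the coordinate axes. ∎

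## Appendix A. Proof of Lemma 5

(i) Let $f_1,\dots,f_d$ be orthonormal eigenvectors of $\sum_t\ell_tr_te_t\otimes e_t$. The $k$th eigenvalue is
$$\mu_k=\sum_t\ell_t\langle e_t,f_k\rangle^2r_t,$$
which is a convex combination of the $r_t$. Hence
$$\sum_t\ell_t\langle e_t,f_k\rangle^2\log r_t\le\log\mu_k\le\mu_k-1.$$
Sum over $k$, using $\sum_k\langle e_t,f_k\rangle^2=1$ and $\sum_t\ell_t=d$.

(ii) We follow Barthe (1998). Normalize $\int F_t=1$. Matching distribution functions gives increasing $C^1$ maps $\tau_t$ with $F_t=\varphi(\tau_t)\tau_t'$. Set
$$\Phi(u)=\sum_t\ell_t\,\tau_t\,e_t,$$
where $\tau_t$ and $\tau_t'$ are evaluated at $\langle u,e_t\rangle$. The Jacobian $D\Phi=\sum_t\ell_t\tau_t'\,e_t\otimes e_t$ is positive definite, so $\Phi$ is injective. By Cauchy–Schwarz,
$$|\Phi|^2=\sum_t\ell_t\tau_t\langle e_t,\Phi\rangle\le\Big(\sum_t\ell_t\tau_t^2\Big)^{1/2}|\Phi|,$$
so $\prod_t\varphi(\tau_t)^{\ell_t}\le\varphi_d(\Phi)$. By (i), $\prod_t(\tau_t')^{\ell_t}\le\det D\Phi$. Therefore
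$$\int\prod_tF_t(\langle u,e_t\rangle)^{\ell_t}\,du\le\int\varphi_d(\Phi(u))\det D\Phi(u)\,du\le1.\qquad∎$$
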